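\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\def\QCC{\mathrm{QCC}}
\def\QIC{\mathrm{QIC}}
\def\CRIC{\mathrm{CRIC}}
\def\HIC{\mathrm{HIC}}
\def\DISJ{\mathrm{DISJ}}
\def\AND{\mathrm{AND}}
\def\OR{\mathrm{OR}}
\def\odd{\ \mathrm{odd}}
\def\even{\ \mathrm{even}}

\begin{document}

\title{How Much Must a Quantum Protocol Forget?\\ A Near-Optimal Trade-off for Disjointness}
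\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lauri\`ere and Touchette showed that a quantum protocol which never forgets information about the inputs needs $\Omega(n)$ qubits to solve Disjointness on $n$ bits. We determine, up to a logarithmic factor, what can be gained when some forgetting is allowed.

Consider bounded-error protocols, with prior entanglement and any number of messages, in which the players keep their own inputs and the cost of forgetting (CRIC) is at most $F$ on every input distribution. We prove that the least communication of such a protocol for Disjointness is
\[
\Omega\Big(\frac{n}{F+1}+\sqrt n\Big)\qquad\text{and}\qquad O\Big(\frac{n\log(F+2)}{F+1}+\sqrt n\Big).
\]
Hence sublinear communication is possible exactly when $F$ tends to infinity, and a protocol with $O(\sqrt n)$ qubits must forget $\Omega(\sqrt n)$ bits. The lower bound holds for quantum information cost, with both costs measured on one explicit distribution. It implies the recent asymmetric communication bound of Yao and Zhou and extends it from qubits to information. Two ingredients are the superadditivity of the cost of forgetting, and a tight $\Omega(\sqrt w)$ bound on the quantum information cost of bounded-error protocols for AND when the input $(1,1)$ has probability $w\le 1/2$ and the other inputs are equally likely.
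\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Background.}
In the Disjointness problem $\DISJ_n$, Alice holds $x\in\{0,1\}^n$, Bob holds $y\in\{0,1\}^n$, and they must decide whether there is an \emph{intersection}, that is, a coordinate $j$ with $x_j=y_j=1$. Randomized protocols need $\Omega(n)$ bits~\cite{KS92}, whereas $\Theta(\sqrt n)$ qubits are necessary and sufficient~\cite{Raz03,AA05}.

Lauri\`ere and Touchette~\cite{LT17} identified a resource behind this speed-up. A player who sends a quantum message cannot in general keep a copy of it, and may therefore know less about the other input afterwards. The sum of these losses is the \emph{cost of forgetting}, $\CRIC$. They showed that the quantum information cost $\QIC$ of Ref.~\cite{Tou15} is the information learnt plus the information forgotten, and that protocols for $\DISJ_n$ which do not forget need $\Omega(n)$ qubits. Their hypothesis is exact: the cost of forgetting must vanish on every distribution, even when part of the input is run in superposition. The theorem thus leaves open whether forgetting a single bit is enough for the whole quadratic speed-up.

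Quantitative trade-offs are known for other resources. For protocols with $r$ messages, Jain, Radhakrishnan and Sen~\cite{JRS03} proved the lower bound $\Omega(n/r^2)$, Braverman et al.~\cite{BGKMT15} improved it to $\Omega(n/(r\log^8 r))$, and Yao and Zhou~\cite{YZ26} recently obtained the optimal $\Omega(n/r)$. Yao and Zhou also proved that $(q_A+1)(q_B+1)=\Omega(n)$ if Alice sends $q_A$ qubits and Bob sends $q_B$. These results do not settle the question for forgetting, since a protocol can send many long messages in both directions and forget nothing. Quantum simulations of classical protocols are examples~\cite{LT17}. Memoryless protocols, which lie at the opposite extreme, were studied in Ref.~\cite{CKL17}.

\paragraph{Our contributions.}
Throughout, the players share entanglement, may exchange any number of messages, and use their input registers only as controls. We say that a protocol \emph{forgets at most $F$ bits} if its cost of forgetting is at most $F$ on every input distribution. For $F=0$ this turns out to be equivalent to the hypothesis of Ref.~\cite{LT17} (Corollary~\ref{cor:hybrid}). Our first result is that the speed-up is at most proportional to the amount forgotten (Theorem~\ref{thm:lower}).

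\medskip\noindent
\underline{Main Result 1:}
\textit{A protocol that solves $\DISJ_n$ with error $1/3$ and forgets at most $F$ bits has communication cost $\Omega(n/(F+1)+\sqrt n)$. The same bound holds for its quantum information cost, and it suffices to measure information and forgetting on one explicit distribution.}

\medskip
The cost of forgetting is at most $2\min(q_A,q_B)$. So this result contains the asymmetric bound of Ref.~\cite{YZ26} as well as the theorem of Ref.~\cite{LT17}. It also gives the asymmetric bound with the qubit counts replaced by the information costs in the two directions (Corollary~\ref{cor:asym}).

The proof passes from Disjointness to $\AND$ and back, as in Refs.~\cite{BGKMT15,LT17}. We first show that the cost of forgetting is superadditive, so that it can be divided among the coordinates. We then follow the information cost of a protocol for $\AND$ as the probability $w$ of the input $(1,1)$ grows. Apart from an entropy term, it grows at most linearly, with a slope given by the cost of forgetting. On the other hand it is always $\Omega(\sqrt w)$ (Theorem~\ref{thm:and}). Up to polylogarithmic factors, and for zero error, this last bound was noted in~\cite[Remark~2.3]{BGKMT15}. We avoid those factors by using the protocol for $\AND$ only to shrink an instance of Disjointness by a constant factor, and finishing with quantum search. The argument relies on the $\Omega(\sqrt n)$ information bound of Ref.~\cite{BGKMT15}, so it is not a new proof of that bound.

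Our second result shows that the trade-off is nearly optimal for every $F$ (Theorems~\ref{thm:upper} and~\ref{thm:main}).

\medskip\noindent
\underline{Main Result 2:}
\textit{For every $F\ge0$, some protocol solves $\DISJ_n$ with error $1/3$, forgets at most $F$ bits, and has communication cost $O(n\log(F+2)/(F+1)+\sqrt n)$.}

\medskip
In particular, for any fixed $\epsilon>0$ and large $n$, communication $\epsilon n$ can be reached while forgetting a number of bits that does not depend on $n$. Yao and Zhou match their asymmetric bound up to a logarithmic factor, and their protocol also forgets little, because one of the players sends few qubits. In ours both players may send far more than $F$ qubits, and we bound the forgetting directly. We start from interaction-free measurement~\cite{EV93,KWHZK95}, which is also closely related to the low-information protocol for $\AND$ of Jain, Radhakrishnan and Sen described in Ref.~\cite{BGKMT15}. In our variant, a player with input $0$ stores every message and emits weak noise. Storing ensures that forgetting occurs only at intersections. The noise hides where the intersections are, so that their positions are not learnt and forgotten again in every round.

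The two bounds differ by a factor $O(\log(F+2))$. We do not know whether this factor is necessary.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} fixes the model and lists the known results that we use. Section~\ref{sec:super} proves superadditivity, and Section~\ref{sec:and} treats the $\AND$ function. They are combined in Section~\ref{sec:lower} to give the lower bound. Section~\ref{sec:upper} contains the protocol. The proof of a compression lemma is in Appendix~\ref{app:split}.

\section{Preliminaries: Protocols and their Information Costs}
\label{sec:prelim}

Logarithms are in base $2$. We write $h$ for the binary entropy and $D(\rho\|\tau)$ for the quantum relative entropy.

\paragraph{Protocols.}
We use the model of Ref.~\cite{LT17}. The players receive classical inputs in registers $X,Y$ and share a pure state that does not depend on the inputs. They take turns applying local isometries and sending registers $C_1,C_2,\dots$, the odd ones from Alice and the even ones from Bob. All registers are finite-dimensional, messages may be trivial, and nothing is discarded. Bob obtains the output by a final measurement. Error is in the worst case over inputs, and $\QCC(\Pi)=\sum_i\log\dim C_i$.

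All protocols are \emph{safe}: $X$ and $Y$ serve only as controls. This is the setting in which the cost of forgetting is defined, and any protocol can be made safe without changing its communication. Intermediate measurements are deferred. A public coin is a shared state $\sum_t\sqrt{p_t}\ket t\ket t$ whose halves serve only as controls.

\paragraph{Information costs.}
Let $A_i,B_i$ be the work registers of the players while $C_i$ is in transit, and $A_f,B_f$ their work registers at the end. For classical inputs with distribution $\mu$, put
\[
\alpha_i(\mu)=I(Y;C_i|XA_i),\qquad \beta_i(\mu)=I(X;C_i|YB_i).
\]
Thus $\beta_i$ is what Bob learns if $i$ is odd and what he forgets if $i$ is even, and the other way round for $\alpha_i$ and Alice. Let $R$ be a register purifying the input. The quantum information cost, the cost of forgetting and the Holevo information cost are
\begin{align*}
\QIC(\Pi,\mu)&=\sum_i I(R;C_i|YB_i),\\
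\CRIC(\Pi,\mu)&=\sum_{i\odd}\alpha_i+\sum_{i\even}\beta_i,\\
\HIC(\Pi,\mu)&=I(X;B_f|Y)+I(Y;A_f|X).
\end{align*}
Since the global state is pure, $I(R;C_i|YB_i)=I(R;C_i|XA_i)$, so the first line agrees with the usual definition, which conditions on the receiver. We write $\QIC_{A\to B}$ and $\QIC_{B\to A}$ for its odd and even parts. The following identities are proved in~\cite[Section~5]{LT17}:
\begin{gather}
I(R;C_i|YB_i)=\alpha_i+\beta_i,\label{eq:split}\\
\sum_{i\odd}\beta_i-\sum_{i\even}\beta_i=I(X;B_f|Y),\qquad
\sum_{i\even}\alpha_i-\sum_{i\odd}\alpha_i=I(Y;A_f|X).\label{eq:flow}
\end{gather}
Each term of $\QIC$ is at most $2\log\dim C_i$, and therefore
\begin{equation}\label{eq:qic}
\HIC(\Pi,\mu)+2\,\CRIC(\Pi,\mu)=\QIC(\Pi,\mu)\le 2\,\QCC(\Pi).
\end{equation}

\begin{definition}
Let $\CRIC(\Pi)=\max_\mu\CRIC(\Pi,\mu)$. For $F\ge0$, let $\QCC_F(f)$ be the least communication cost of a protocol $\Pi$ that computes $f$ with error at most $1/3$ and has $\CRIC(\Pi)\le F$.
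\end{definition}

We need the standard concavity of information cost for each term separately.

\begin{lemma}\label{lem:concave}
Let $g$ be a sum of some of the functions $\alpha_i,\beta_i$. Then $g$ is concave. Moreover, if $\mu,\nu$ are distributions, $a,b>0$ and $a\nu\le b\mu$ pointwise, then $a\,g(\nu)\le b\,g(\mu)$.
\end{lemma}

\begin{proof}
Write $\mu$ as a mixture and let $S$ be the label of the component. The state of $C_iB_i$ is determined by $XY$, so $I(S;C_i|XYB_i)=0$. Hence
\[
I(X;C_i|YB_i)=I(XS;C_i|YB_i)\ge I(X;C_i|SYB_i).
\]
This is the concavity of $\beta_i$, and $\alpha_i$ is symmetric. For the second claim, $a\le b$ and $\mu=\frac ab\nu+(1-\frac ab)\nu'$ for some distribution $\nu'$. Now use concavity and $g(\nu')\ge0$.
\end{proof}

\paragraph{Known bounds for Disjointness.}
We use one lower bound and one upper bound from the literature.

\begin{theorem}[\cite{BGKMT15}; see also {\cite[Section~7]{LT17}}]\label{thm:known-lower}
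There are constants $c_0>0$ and $m_0$ such that, for $m\ge m_0$, every protocol $\Pi$ computing $\DISJ_m$ with error at most $1/3$ has $\max_\mu\QIC(\Pi,\mu)\ge c_0\sqrt m$.
\end{theorem}

\begin{theorem}[\cite{AA05}; {\cite[Theorem~1.2]{CCH22}}]\label{thm:known-upper}
If a two-party Boolean function $G$ has a deterministic protocol with $d\ge1$ bits, then the $\OR$ of $M$ instances of $G$ can be computed with error $\epsilon\le1/3$ using prior entanglement and $O(d\sqrt M\log(1/\epsilon))$ qubits.
\end{theorem}

Ref.~\cite{AA05} treats $G=\AND$ and Ref.~\cite{CCH22} treats general $G$. The dependence on $\epsilon$ comes from majority voting.

\section{The Cost of Forgetting is Superadditive}
\label{sec:super}

In this section we divide the cost of forgetting among independent parts of the input. Let $X=X_1\cdots X_k$, $Y=Y_1\cdots Y_k$ and $\nu=\nu_1\otimes\dots\otimes\nu_k$, where $\nu_j$ is any distribution on $X_jY_j$. Purify $\nu_j$ as
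\[
\ket{\nu_j}=\sum_{x,y}\sqrt{\nu_j(x,y)}\,\ket x^{X_j}\ket y^{Y_j}\ket{x,y}^{R_j}.
\]
Following Ref.~\cite{Tou15}, we derive from a protocol $\Pi$ a protocol $\Pi_j$ with inputs $X_j,Y_j$. For $l\ne j$, the state $\ket{\nu_l}$ is added to the prior entanglement. Alice holds $X_l$ and Bob holds $Y_l$, while $R_l$ is held by Bob if $l<j$ and by Alice if $l>j$. The players then run $\Pi$. The output of $\Pi_j$ is distributed as that of $\Pi$ with the other parts of the input drawn from the $\nu_l$.

\begin{lemma}\label{lem:super}
We have
\[
\sum_j\QIC(\Pi_j,\nu_j)=\QIC(\Pi,\nu)\qquad\text{and}\qquad
\sum_j\CRIC(\Pi_j,\nu_j)\le\CRIC(\Pi,\nu).
\]
\end{lemma}

\begin{proof}
The equality is from Ref.~\cite{Tou15}. The purified states of $\Pi_j$ and $\Pi$ coincide, and the $i$th term of $\QIC(\Pi_j,\nu_j)$ is $I(R_j;C_i|R_{<j}YB_i)$. By the chain rule these terms sum over $j$ to $I(R;C_i|YB_i)$.

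At the end of $\Pi_j$, Bob's work registers are $B_fY_{\ne j}R_{<j}$. Measuring $R_{<j}$ gives him a classical copy of $X_{<j}$. By data processing and the chain rule,
\[
I(X_j;B_fY_{\ne j}R_{<j}|Y_j)\ge I(X_j;B_fY_{\ne j}X_{<j}|Y_j)\ge I(X_j;B_f|X_{<j}Y),
\]
where the last two quantities refer to $\Pi$ on classical inputs with distribution $\nu$. The right-hand sides sum to $I(X;B_f|Y)$. Likewise, Alice's final information in $\Pi_j$ is at least $I(Y_j;A_f|Y_{>j}X)$, and these terms sum to $I(Y;A_f|X)$. Thus $\sum_j\HIC(\Pi_j,\nu_j)\ge\HIC(\Pi,\nu)$. The inequality follows because $2\,\CRIC=\QIC-\HIC$ by~\eqref{eq:qic}.
\end{proof}

In~\cite[Section~5.5]{LT17}, a protocol is called non-forgetting when, for every division of the input into two parts and every $\nu_1\otimes\nu_2$, both hybrid costs
\begin{equation}\label{eq:hybrid}
\sum_{i\even}I(X_1;C_i|R_2YB_i)\qquad\text{and}\qquad\sum_{i\odd}I(Y_1;C_i|R_2XA_i)
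\end{equation}
vanish. The lemma shows that the superposed inputs in this definition add no restriction.

\begin{corollary}\label{cor:hybrid}
Each sum in~\eqref{eq:hybrid} is at most $\CRIC(\Pi,\nu_1\otimes\nu_2)$. Hence $\Pi$ is non-forgetting in the sense of Ref.~\cite{LT17} if and only if $\CRIC(\Pi)=0$.
\end{corollary}

\begin{proof}
The second sum is Alice's part of $\CRIC(\Pi_1,\nu_1)$, so Lemma~\ref{lem:super} bounds it. The first is symmetric. Conversely, when the second part of the input is trivial, the two sums add up to $\CRIC(\Pi,\nu_1)$.
\end{proof}

\section{The AND Function with Rare Intersections}
\label{sec:and}

For $0<w\le1/2$, let $\mu_w$ be the distribution on $\{0,1\}^2$ that gives probability $w$ to $(1,1)$ and $(1-w)/3$ to each other input. We prove two estimates on the function $w\mapsto\QIC(P,\mu_w)$. Neither depends on the number of messages of $P$.

\subsection{A Square-Root Lower Bound}

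\begin{theorem}\label{thm:and}
There is a constant $c_1>0$ such that every protocol $P$ computing $\AND$ with error at most $2/5$ satisfies $\QIC(P,\mu_w)\ge c_1\sqrt w$ for all $0<w\le1/2$.
\end{theorem}

\begin{proof}
Let $\ell\ge\max(2,m_0)$ be an integer constant, to be fixed at the end. Let $N=N(\ell)$ be such that the majority of $N$ independent runs of a protocol with error $2/5$ has error at most $1/(30\ell)$. Put $M=\lceil8/w\rceil$ and $m=\ell M$, and divide $[m]$ into $M$ blocks of size $\ell$. We build a protocol $\Gamma$ for $\DISJ_m$. Its first step is a form of the subsampling used in Refs.~\cite{BGPW13,BGKMT15}.

\begin{enumerate}
\item For $s=1,\dots,\lfloor\log_4M\rfloor$, the players publicly draw $\lceil M/2^s\rceil$ independent uniform coordinates. They test them for an intersection with error $4^{-s}/10$, using Theorem~\ref{thm:known-upper}. Bob sets $Z=0$ if some test reports an intersection and $Z=1$ otherwise, and sends a copy of $Z$ to Alice. From then on both copies serve only as controls.
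\item For each $j\in[m]$, they run $P$ on the input $(Zx_j,Zy_j)$, $N$ times. The runs take place one after another, on fresh registers. In each block, Bob selects the first coordinate $j$, if there is one, for which $y_j=1$ and the majority of the outputs is $1$.
\item They decide with error $1/30$ whether $x_j=1$ for some selected $j$. This is an $\OR$ of $M$ problems of deterministic cost $O(\log\ell)$, so Theorem~\ref{thm:known-upper} applies. They report an intersection if the answer is yes or if $Z=0$.
\end{enumerate}

\emph{Correctness.} On disjoint inputs, Steps 1 and 3 each err with probability at most $1/30$. On intersecting inputs, the answer is right if $Z=0$. If $Z=1$, fix a block containing an intersection. With probability at least $29/30$ all $\ell$ majorities in this block are right, and then its selected coordinate is an intersection. So $\Gamma$ has error at most $1/15$.

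\emph{Few intersections reach Step 2.} On an input with $k$ intersections,
\begin{equation}\label{eq:few}
k\cdot\Pr[Z=1]\le8\ell .
\end{equation}
This is clear if $k<4\ell$. Otherwise let $s=\lfloor\log_4(k/\ell)\rfloor$, which lies between $1$ and $\log_4M$. The $s$th sample misses all intersections with probability at most $\exp(-k/(\ell2^s))\le\exp(-2^s)\le4^{-s}$. Hence $\Pr[Z=1]\le2\cdot4^{-s}\le8\ell/k$.

\emph{Information cost.} Fix any input distribution for $\Gamma$. Steps 1 and 3 use
\[
O\Big(\sum_s s\sqrt{M/2^s}+\sqrt M\log\ell\Big)
\]
qubits. They therefore contribute at most $K\sqrt M\log\ell$ to $\QIC$, for an absolute constant $K$.

Put $\tilde X_j=ZX_j$ and $\tilde Y_j=ZY_j$, and let $\nu_j$ be their joint distribution. Consider a message $C$ in a run of $P$ on coordinate $j$. Let $B$ be Bob's work register for that run, and let $E$ be all his other work registers. The copy of $Z$ in $E$ is classical, because Alice holds the other copy. Given $\tilde X_j\tilde Y_j$, the registers $CB$ are in the state produced by $P$ on this input, in tensor product with $XYE$. As $\tilde Y_j$ can be read from $YE$,
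\[
I(X;C|YEB)\le I(\tilde X_jXYE;C|\tilde Y_jB)=I(\tilde X_j;C|\tilde Y_jB).
\]
The same argument applies on Alice's side. By~\eqref{eq:split}, the run contributes at most $\QIC(P,\nu_j)$.

By~\eqref{eq:few}, the average $\bar\nu=\frac1m\sum_j\nu_j$ has $\bar\nu(1,1)\le8\ell/m\le w$. The other three inputs have probability at least $1/6$ under $\mu_w$, so $\bar\nu\le6\mu_w$ pointwise. By Lemma~\ref{lem:concave}, Step 2 contributes at most
\[
N\sum_j\QIC(P,\nu_j)\le Nm\,\QIC(P,\bar\nu)\le6Nm\,\QIC(P,\mu_w).
\]

\emph{Conclusion.} These estimates hold for every input distribution, so Theorem~\ref{thm:known-lower} gives
\[
c_0\sqrt{\ell M}\le K\sqrt M\log\ell+6N\ell M\,\QIC(P,\mu_w).
\]
Fix $\ell$ so that $c_0\sqrt\ell\ge K\log\ell+1$. Since $M\le9/w$, we obtain
\[
\QIC(P,\mu_w)\ge\frac1{6N\ell\sqrt M}\ge\frac{\sqrt w}{18N\ell}.\qedhere
\]
\end{proof}

\begin{remark}
The order $\sqrt w$ is optimal. For $w\le1/20$, take $n=\lfloor1/(20w)\rfloor$ and apply Lemma~\ref{lem:super} to an $O(\sqrt n)$-qubit protocol for $\DISJ_n$ and the distribution $\mu_w^{\otimes n}$. With its output negated, each derived protocol computes $\AND$ with error at most $1/3+1/20$, and one of them has information cost $O(1/\sqrt n)=O(\sqrt w)$.
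\end{remark}

\subsection{Forgetting Controls the Dependence on the Distribution}

\begin{proposition}\label{prop:rescale}
For every protocol $P$ with one-bit inputs and all $0<w\le v\le1/2$,
\[
\QIC(P,\mu_v)\le\QIC(P,\mu_w)+\frac{2v}{w}\,\CRIC(P,\mu_w)+2h(v).
\]
\end{proposition}

\begin{proof}
For $b\in\{0,1\}$ put $\beta_i^b(\mu)=\Pr_\mu[Y=b]\cdot\beta_i(\mu\,|\,Y=b)$, so that $\beta_i=\beta_i^0+\beta_i^1$.

Given $Y=0$, the bit $X$ is uniform under both $\mu_v$ and $\mu_w$, and this event is no more likely under $\mu_v$ than under $\mu_w$. Hence $\beta_i^0(\mu_v)\le\beta_i(\mu_w)$.

On the event $Y=1$ we have $\mu_v\le\frac vw\mu_w$ pointwise, so Lemma~\ref{lem:concave} gives $\beta_i^1(\mu_v)\le\frac vw\beta_i^1(\mu_w)$. We use this only for even $i$. Applying~\eqref{eq:flow} to $\mu_v$ conditioned on $Y=1$, we get
\[
\sum_i\beta_i^1(\mu_v)=2\sum_{i\even}\beta_i^1(\mu_v)+\Pr[Y=1]\,I(X;B_f|Y=1).
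\]
The last term is at most $\Pr[Y=1]H(X|Y=1)=H(X\wedge Y|Y)\le h(v)$. Altogether,
\[
\sum_i\beta_i(\mu_v)\le\sum_i\beta_i(\mu_w)+\frac{2v}w\sum_{i\even}\beta_i(\mu_w)+h(v).
\]
Add the symmetric inequality for the $\alpha_i$ and use~\eqref{eq:split}.
\end{proof}

\section{Disjointness: the Speed-up is Bounded by the Cost of Forgetting}
\label{sec:lower}

We now prove the first main result. Let $\zeta_n=\mu_{1/(20n)}^{\otimes n}$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. If $\Pi$ computes $\DISJ_n$ with error at most $1/3$ on all inputs with at most one intersection, then
\[
2\,\QCC(\Pi)\ \ge\ \QIC(\Pi,\zeta_n)\ \ge\ c\left(\frac n{\CRIC(\Pi,\zeta_n)+1}+\sqrt n\right).
\]
\end{theorem}

\begin{proof}
Put $w=1/(20n)$, $Q=\QIC(\Pi,\zeta_n)$ and $F=\CRIC(\Pi,\zeta_n)$. Let $\Pi_1,\dots,\Pi_n$ be the protocols of Section~\ref{sec:super}, with their outputs negated. The coordinates other than $j$ contain an intersection with probability at most $1/20$. So $\Pi_j$ computes $\AND$ with error at most $1/3+1/20<2/5$. By Theorem~\ref{thm:and} and Lemma~\ref{lem:super},
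\begin{equation}\label{eq:sqrt}
Q\ge nc_1\sqrt w=c_1\sqrt{n/20}.
\end{equation}
For $w\le v\le1/2$, apply Theorem~\ref{thm:and} at $\mu_v$ and then Proposition~\ref{prop:rescale} to each $\Pi_j$. Averaging over $j$ with Lemma~\ref{lem:super} gives
\begin{equation}\label{eq:key}
c_1\sqrt v\le\frac Qn+\frac{2v}{w}\cdot\frac Fn+2h(v)=\frac Qn+40vF+2h(v).
\end{equation}
By~\eqref{eq:sqrt}, this inequality is also true for $0<v<w$.

Choose a constant $0<\eta\le1/2$ such that $40\eta\le c_1/4$ and $2h(v)\le\frac{c_1}4\sqrt v$ for all $v\le\eta^2$. Take $v=\eta^2/(F+1)^2$. Then each of the last two terms in~\eqref{eq:key} is at most $\frac{c_1}4\sqrt v$, so
\[
Q\ge\frac{c_1}2\,n\sqrt v=\frac{c_1\eta}2\cdot\frac n{F+1}.
\]
Together with~\eqref{eq:sqrt} and~\eqref{eq:qic}, this proves the theorem.
\end{proof}

The case of zero forgetting is the Disjointness theorem of Ref.~\cite{LT17}. We record two more consequences.

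\begin{corollary}\label{cor:asym}
For every $\Pi$ as in Theorem~\ref{thm:lower},
\[
\big(\QIC_{A\to B}(\Pi,\zeta_n)+1\big)\big(\QIC_{B\to A}(\Pi,\zeta_n)+1\big)\ge cn/2 .
\]
In particular $(q_A+1)(q_B+1)=\Omega(n)$, which is~\cite[Theorem~1.4]{YZ26}.
\end{corollary}

\begin{proof}
Call the two directed costs $a$ and $b$. By~\eqref{eq:flow} and~\eqref{eq:split}, $\CRIC\le\sum_{i\odd}(\alpha_i+\beta_i)=a$, and symmetrically $\CRIC\le b$. Hence $cn\le(a+b)(\min(a,b)+1)\le2(a+1)(b+1)$. Finally, $a\le2q_A$ and $b\le2q_B$.
\end{proof}

\begin{corollary}
Suppose that $\Pi$ solves $k$ instances of $\DISJ_n$, and that on every input each answer is correct with probability at least $2/3$. Then
\[
\QIC(\Pi,\zeta_n^{\otimes k})\ge\frac{ck^2n}{\CRIC(\Pi,\zeta_n^{\otimes k})+k}.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:super} with one part per instance, and Theorem~\ref{thm:lower} to each derived protocol. Then use that $F\mapsto1/(F+1)$ is convex and decreasing.
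\end{proof}

\section{Protocols for Disjointness that Forget Little}
\label{sec:upper}

In this section we construct the protocols behind the second main result.

\begin{theorem}\label{thm:upper}
Let $n$ be sufficiently large and let $r$ be a power of two with $2\le r\le\sqrt n$. There is a protocol $\Pi$ for $\DISJ_n$ with error at most $1/n$ and at most $4r$ messages such that
\[
\QCC(\Pi)=O\big(n/r+r\log^2n\big),\qquad\CRIC(\Pi)\le36\,r\log r+1/n .
\]
Moreover, $\CRIC(\Pi,\mu)\le1/n$ for every $\mu$ supported on disjoint inputs.
\end{theorem}

The last assertion shows that Theorem~\ref{thm:lower} would be false for a distribution without intersections. We first describe a protocol for one coordinate, then an ideal protocol with long messages, and finally we compress the messages.

To bound forgetting we compare states with a reference. For states $\rho,\tau$ on registers $WC$, with the support of $\rho$ inside that of $\tau$, put
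\[
\Delta(\rho\|\tau)=D(\rho^{WC}\|\tau^{WC})-D(\rho^W\|\tau^W).
\]
This quantity is nonnegative by data processing, and additive under tensor products. Let a classical variable $U$ be encoded in states $\rho_u$ supported inside the support of $\tau$, and let $\bar\rho$ be their average. The identity $I(U;WC)=\mathbb E_uD(\rho_u\|\tau)-D(\bar\rho\|\tau)$ and its analogue on $W$ give
\begin{equation}\label{eq:ref}
I(U;C|W)=\mathbb E_u\,\Delta(\rho_u\|\tau)-\Delta(\bar\rho\|\tau)\le\mathbb E_u\,\Delta(\rho_u\|\tau).
\end{equation}

\subsection{A Protocol for One Coordinate}

For an integer $r\ge1$, put $\theta=\pi/(2r)$, $\delta=r^{-4}$ and $\ket e=\sqrt{1-\delta}\ket0+\sqrt\delta\ket1$. Define isometries $V_0,V_1$ from a qubit $S$ to two qubits $SC$ by
\[
V_0\ket s=\ket{ss},\qquad
V_1\ket0=\cos\theta\ket{00}+\sin\theta\ket{11},\qquad
V_1\ket1=-\sin\theta\ket{00}+\cos\theta\ket{11}.
\]
In the protocol $P_r$, on input bits $x$ and $y$, Alice sends $r$ one-qubit messages and Bob replies to all but the last. Alice has a qubit $S$, initially $\ket0$. Her $t$th move has two parts.
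\begin{itemize}
\item \emph{Preparation.} If $x=0$, she moves the content of $S$ and any reply into storage, and prepares $S$ in the state $\ket e$ if $t<r$, or $\ket0$ if $t=r$. If $x=1$ and $t>1$, she applies to $S$ and the reply $C$ the isometry
\[
\ket s^S\ket s^C\mapsto\ket s^S\ket\bot^{G_t},\qquad
\ket s^S\ket{1-s}^C\mapsto\ket0^S\ket s^{G_t},
\]
and stores the three-dimensional register $G_t$. If $x=1$ and $t=1$, she does nothing.
\item \emph{Emission.} She applies $V_x$ to $S$ and sends $C$.
\end{itemize}
If $y=1$, Bob replies with the qubit he received. If $y=0$, he stores that qubit, prepares $V_0\ket e$, and replies with one half of it, storing the other half.

Let $\rho_i^{xy}$ be the state of $WC$ on input $(x,y)$, where $C$ is the $i$th message and $W$ consists of the work registers kept by its sender.

\begin{lemma}\label{lem:one}
The protocol $P_r$ has the following properties.
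\begin{enumerate}
\item[(a)] If $y=1$, the last message is $\ket x$.
\item[(b)] If $(x,y)\ne(1,1)$, then measuring any one reply, or measuring $S$ just before any one emission, would give $1$ with probability at most $\delta$.
\item[(c)] For each message $i$ there are a number $d_i\ge0$ and a state $\tau_i$, the latter depending only on the sender's input, such that $\Delta(\rho_i^{xy}\|\tau_i)=xy\,d_i$ for all $x,y$. Moreover $\sum_id_i\le9r\log r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On input $(1,1)$, the state of $SC$ after $t$ emissions is $\cos(t\theta)\ket{00}+\sin(t\theta)\ket{11}$, and $r\theta=\pi/2$. If $x=0$, the last emission produces $\ket{00}$.

(b) On these inputs every reply has reduced state $\sigma=\diag(1-\delta,\delta)$. If $x=0$, then $S$ is prepared in $\ket e$ or $\ket0$. If $x=1$, then $S$ has the value $1$ after a preparation only if the preceding reply had the value $1$.

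(c) A sender with input $0$ sends half of a fixed, freshly prepared pure state. Let $\tau_i$ be that state tensored with the maximally mixed state on the sender's other registers. Then $\Delta=0$ for both values of the other input.

For a sender with input $1$, let $\tau_i$ be the actual state when the other input is $0$. Then $\Delta=0$ in that case, and we define $d_i=\Delta(\rho_i^{11}\|\tau_i)$. It remains to check the supports and to bound the $d_i$. For $r=1$ we have $d_1=0$, so assume $r\ge2$. Then $\sigma\ge\delta\,\mathbb I$.

For a reply of Bob, $W$ is in a fixed state and the reference on $C$ is $\sigma$. Hence $d_i\le\log(1/\delta)$.

For Alice, follow the relative entropy between her states $\rho$ on input $(1,1)$ and $\tau$ on input $(1,0)$. It starts at $0$, is unchanged by her isometries, and drops by $d_i$ when she sends message $i$. When she receives a reply, $\tau^{WC}=\tau^W\otimes\sigma$. So the inclusion of supports is preserved, and the relative entropy rises by
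\[
-H(C|W)_\rho-\Tr(\rho^C\log\sigma)\le1+\log(1/\delta).
\]
Since it stays nonnegative, the sum of the drops is at most the sum of the rises. Adding the contributions of both players, $\sum_id_i\le(r-1)(1+8\log r)\le9r\log r$.
\end{proof}

\subsection{The Ideal Protocol}

By Lemma~\ref{lem:one}(c), only intersections are charged. To handle inputs with many intersections, we examine growing random sets of coordinates and stop at the first success.

Let $r=2^J\le\sqrt n$. Pad the inputs with zeros to a length $n'\le2n$ divisible by $r^2$. For $0\le j\le J$ put
\[
n_j=n'/4^j,\qquad r_j=r/2^j,\qquad b=n'/r^2=n_j/r_j^2 .
\]
The public coin $T$ is a chain $[n']=T_0\supset T_1\supset\dots\supset T_J$, where $T_{j+1}$ is a uniformly random subset of $T_j$ of size $n_{j+1}$. Both players hold a flag $z$, initially $1$. For $j=J,J-1,\dots,0$, stage $j$ is as follows.
\begin{enumerate}
\item The players run $P_{r_j}$ in parallel on the inputs $(zx_l,zy_l)$, $l\in T_j$, using fresh registers.
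\item Bob computes a new flag. It is $0$ if $z=0$, or if the last message is $1$ for some $l\in T_j$ with $y_l=1$. Otherwise it is $1$. He keeps this flag and sends a copy to Alice.
\end{enumerate}
Bob declares the inputs disjoint if the final flag is $1$. Call this protocol $\Pi^\circ$. It has $\sum_j2r_j\le4r$ messages.

By Lemma~\ref{lem:one}(a), all flags are determined by $(x,y,T)$, and the flag after stage $j$ is $1$ exactly when $T_j$ contains no intersection. In particular $\Pi^\circ$ never errs.

Let $k_j$ be the number of runs with input $(1,1)$ in stage $j$. If $j<J$ and $T_j$ contains $k$ intersections, then $T_{j+1}$ misses all of them with probability at most $(3/4)^k$. In that event $k_j=k$, and otherwise $k_j=0$. So for every input, every $j<J$ and every $t\ge0$,
\begin{equation}\label{eq:kj}
\mathbb E_T\,k_j\le\max_k k(3/4)^k\le2,\qquad\Pr_T[k_j>t]\le(3/4)^t .
\end{equation}

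\begin{lemma}\label{lem:ideal}
For every $\mu$, $\CRIC(\Pi^\circ,\mu)\le36\,r\log r$. If $\mu$ is supported on disjoint inputs, then $\CRIC(\Pi^\circ,\mu)=0$.
\end{lemma}

\begin{proof}
A flag is a classical bit that its sender keeps, so sending it contributes nothing. Consider the $i$th message of the parallel runs in stage $j$. The sender's input, the coin $T$ and the current flag are classical registers of the sender, so we may condition on their values. For each value of the other input, the sender's remaining registers and the message are then in a state of the form
\[
\rho_{\rm old}\otimes\bigotimes_{l\in T_j}\rho_i^{zx_l,\,zy_l},
\]
where $\rho_{\rm old}$ is left over from earlier stages. As a reference, take the maximally mixed state on the old registers, tensored with the states $\tau_i$ of Lemma~\ref{lem:one}(c). It depends only on the conditioned values. By additivity $\Delta=k_jd_i$, where $d_i$ refers to $P_{r_j}$.

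By~\eqref{eq:ref}, after averaging over the conditioned values, the message contributes at most $d_i\,\mathbb E k_j$. Therefore
\[
\CRIC(\Pi^\circ,\mu)\le\sum_{j=0}^{J}9r_j\log r_j\cdot\mathbb E k_j .
\]
The term $j=J$ vanishes because $r_J=1$. The first claim now follows from~\eqref{eq:kj} and $\sum_jr_j\le2r$. On disjoint inputs all the $k_j$ are zero.
\end{proof}

\subsection{Compressing the Messages}

The cost of forgetting depends only on the states that the players hold between messages. It is therefore almost unchanged when each message is replaced by a single shorter message with almost the same effect. For Alice's messages we use quantum state splitting in the following form. It follows from the convex-split method of Anshu, Devabathini and Jain~\cite{ADJ17}, as we verify in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
Let $V_u:S\to SC$ be isometries indexed by a value $u$ known to Alice, and let $E$ be a projector of rank $d$ on $S$. Suppose that a state $\tau$ on $C$ satisfies $\Tr_S(V_uEV_u^\dagger)\le\Lambda\tau$ for all $u$. For every $\epsilon>0$ there is an entanglement-assisted protocol, consisting of one message of dimension $\lceil2d^2\Lambda/\epsilon^2\rceil$ from Alice to Bob, whose overall isometry $\tilde V_u$ satisfies
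\[
\big\|(\tilde V_u-V_u\otimes\ket\chi)E\big\|\le\epsilon\qquad\text{for all }u.
\]
At the end Alice holds $S$ and Bob holds $C$. The shared state $\ket\chi$, the prior entanglement and Bob's operation do not depend on $u$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We obtain $\Pi$ from $\Pi^\circ$. The flags, and the single message of $b$ qubits that Alice sends in stage $J$, are left as they are. Fix a stage $j<J$, so that $r_j\ge2$.

\emph{A typical subspace.} Put $K_j=6n_jr_j^{-4}+60\log n$, and let $E$ project onto the span of the $n_j$-bit strings of Hamming weight at most $K_j$. Its rank $d$ satisfies $d\,r_j^{-2K_j}\le(1+r_j^{-2})^{n_j}$. Since $K_j\log r_j=O(b+\log^2n)$, we get
\[
\log d=O(b+\log^2n).
\]
Consider in $\Pi^\circ$ either Alice's $n_j$ qubits $S$ just before an emission, or a reply of Bob. Given $(x,y,T)$, the runs are in a product state. By Lemma~\ref{lem:one}(b), the Hamming weight of these qubits is at most $k_j$ plus a sum of independent bits whose total mean is at most $n_jr_j^{-4}$. By the Chernoff bound, such a sum exceeds $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. Together with~\eqref{eq:kj}, the weight exceeds $K_j$ with probability at most
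\[
(3/4)^{40\log n}+2^{-20\log n}\le2n^{-16}.
\]
So on every input, the component of the global state outside the range of $E$ has norm at most $\sqrt2\,n^{-8}$.

\emph{Bob's replies.} Bob applies an isometry that maps the range of $E$ onto a register of dimension $d$, tensored with a fixed state that he keeps. He sends this register, and Alice decodes it. On the range of $E$ this transmits the reply exactly.

\emph{Alice's messages.} An emission applies $V_u=\bigotimes_lV_{u_l}$, where $u_l=zx_l$. Put $p=\sin^2(\pi/(2r_j))$, so that $r_j^{-2}\le p\le\min(1/2,3r_j^{-2})$. Let $\omega=\diag(1-p,p)$ and $\tau=\omega^{\otimes n_j}$. For a single coordinate and either value of $u_l$,
\[
\Tr_S\big(V_{u_l}\kb0V_{u_l}^\dagger\big)\le\frac{\omega}{1-p},\qquad
\Tr_S\big(V_{u_l}\kb1V_{u_l}^\dagger\big)\le\mathbb I\le\frac\omega p .
\]
Summing over the $d$ strings of weight at most $K_j$ gives $\Tr_S(V_uEV_u^\dagger)\le\Lambda\tau$ with
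\[
\Lambda=d\,(1-p)^{-n_j}p^{-K_j},\qquad\log\Lambda=O(b+\log^2n).
\]
We replace the emission by the protocol of Lemma~\ref{lem:split} with $\epsilon=n^{-8}$, using fresh entanglement each time.

Every message of $\Pi$ now has $O(b+\log^2n)$ qubits. There are at most $4r$ messages and $b\le2n/r^2$, which gives the claimed communication cost.

\emph{Error.} Compare the two protocols on a fixed input at the \emph{checkpoints}: the start, and the moments when a message has just been received and decoded. Adjoin to the state of $\Pi^\circ$ the states $\ket\chi$, the fixed ancillas, and the entanglement not yet used. These do not depend on the input, so they affect no information quantity.

An ideal transmission and its replacement are isometries that differ by at most $\epsilon$ on the range of $E$, and by at most $2$ in general. This remains true when they are controlled by other registers. Applied to the ideal state, their results are therefore at distance at most $\epsilon+2\sqrt2\,n^{-8}\le4n^{-8}$. By the triangle inequality, at every checkpoint the two global states are at Euclidean distance at most $\gamma=16rn^{-8}=O(n^{-7})$. In particular $\Pi$ has error at most $\gamma\le1/n$.

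\emph{Forgetting.} For even $i$, we have $\beta_i=I(X;B_iC_i|Y)-I(X;B_i|Y)$. By isometric invariance, this is the difference between Bob's information $I(X;B|Y)$ at checkpoints $i-1$ and $i$, where $B$ denotes all his work registers. The same holds for Alice and odd $i$. So $\CRIC(\Pi,\mu)$ and $\CRIC(\Pi^\circ,\mu)$ are given by the same signed sum of at most $8r$ checkpoint quantities.

By the Alicki--Fannes--Winter inequality~\cite{Win16}, the conditional entropies of an $n$-bit register in two states at trace distance at most $\gamma$ differ by at most $2\gamma n+(1+\gamma)h(\gamma/(1+\gamma))$. This is $O(n^{-3})$. As $I(X;B|Y)=H(X|Y)-H(X|YB)$, and likewise for Alice, we obtain
\[
|\CRIC(\Pi,\mu)-\CRIC(\Pi^\circ,\mu)|=O(rn^{-3})\le1/n
\]
for every $\mu$, once $n$ is large. Lemma~\ref{lem:ideal} completes the proof.
\end{proof}

\subsection{The Trade-off}

\begin{theorem}\label{thm:main}
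There are constants $c',C'>0$ such that, for all $n\ge1$ and $F\ge0$,
\[
c'\left(\frac n{F+1}+\sqrt n\right)\ \le\ \QCC_F(\DISJ_n)\ \le\ C'\left(\frac{n\log(F+2)}{F+1}+\sqrt n\right).
\]
In particular, $\QCC_{F(n)}(\DISJ_n)=o(n)$ if and only if $F(n)\to\infty$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}.

For the upper bound, if $F<73$ or $n$ is below a fixed constant, Alice sends a copy of $x$. This costs $n$ qubits and forgets nothing. Next, Theorem~\ref{thm:known-upper} gives a protocol with at most $K\sqrt n$ qubits, for a constant $K\ge1$. By~\eqref{eq:qic} it forgets at most $K\sqrt n$ bits, which settles the case $F\ge K\sqrt n$.

In the remaining case, let $r\ge2$ be the largest power of two such that $36r\log r+1\le F$ and $r\le\sqrt n/\log n$. Since $F<K\sqrt n$, we have $F/\log F=O(\sqrt n/\log n)$, and so $r=\Omega(F/\log F)$. The protocol of Theorem~\ref{thm:upper} forgets at most $F$ bits. Since $r\log^2n\le n/r$, it uses $O(n/r)=O(n\log F/F)$ qubits.
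\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:split}}
\label{app:split}

The convex-split lemma~\cite{ADJ17} states the following. If $\rho^{RC}\le\lambda\,\rho^R\otimes\tau$, then the states
\[
\frac1N\sum_{a=1}^N\rho^{RC_a}\otimes\bigotimes_{l\ne a}\tau^{C_l}
\qquad\text{and}\qquad
\rho^R\otimes\bigotimes_{l=1}^N\tau^{C_l}
\]
have squared fidelity at least $1-\lambda/N$. We run the state splitting protocol of that paper and check that its error is small on the whole range of $E$.

Let $\ket\Phi^{RS}$ be maximally entangled between the range of $E$ and a reference $R$ of dimension $d$. Let $\rho^{RC}$ be the marginal of $V_u\ket\Phi$. Averaging over the $d^2$ Weyl operators on $R$ shows that $\rho^{RC}\le d\,\mathbb I^R\otimes\rho^C$. As $\rho^C=\frac1d\Tr_S(V_uEV_u^\dagger)$ and $\rho^R=\mathbb I/d$, we get
\[
\rho^{RC}\le d\Lambda\,\rho^R\otimes\tau .
\]

Take $N=\lceil2d^2\Lambda/\epsilon^2\rceil$. The players share $N$ purifications $\ket\tau^{L_lC_l}$ of $\tau$, with $L_l$ held by Alice and $C_l$ by Bob. Together with $\ket\Phi$, they purify the second state in the convex-split lemma. The first state is purified by
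\[
\ket{\Psi_u}=\frac1{\sqrt N}\sum_{a=1}^N\ket a\ket a\,\big(V_u\ket\Phi\big)^{RSC_a}\ket0^{L_a}\bigotimes_{l\ne a}\ket\tau^{L_lC_l}.
\]
In both cases Alice holds all purifying registers. By Uhlmann's theorem, she has an isometry, depending on $u$, that maps the initial state to within Euclidean distance $\sqrt{2d\Lambda/N}$ of $\ket{\Psi_u}$.

Alice applies this isometry and sends one copy of $a$. Controlled on $a$, she exchanges $L_a$ with $L_1$, and Bob exchanges $C_a$ with $C_1$, which is his output register $C$. These operations map $\ket{\Psi_u}$ to $V_u\ket\Phi\otimes\ket\chi$, where
\[
\ket\chi=\frac1{\sqrt N}\sum_a\ket a\ket a\otimes\ket0^{L_1}\otimes\bigotimes_{l\ge2}\ket\tau^{L_lC_l}
\]
does not depend on $u$. Thus $\|(\tilde V_u-V_u\otimes\ket\chi)\ket\Phi\|\le\sqrt{2d\Lambda/N}$. The left-hand side is $d^{-1/2}$ times the Hilbert--Schmidt norm of $(\tilde V_u-V_u\otimes\ket\chi)E$. The operator norm is at most the Hilbert--Schmidt norm, hence at most $\sqrt{2d^2\Lambda/N}\le\epsilon$. \qed

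\end{document}
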